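# The Integral Representer Theorem for Manifold Regularization: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the marginal distribution is known, the Representer theorem of Belkin, Niyogi and Sindhwani writes the solution of manifold regularization as a finite kernel sum plus an integral against the marginal. We replace its sufficient conditions by exact ones. For any continuous kernel and any closed, densely defined quadratic penalty, a stable form of the theorem holds if and only if the penalty is uniformly bounded on the kernel sections. For smooth universal kernels and the gradient penalty, the theorem holds with a square integrable coefficient function if and only if the marginal has square integrable generalized mean curvature. No manifold is assumed. On a closed manifold the condition is finite Fisher information. Finally, for the non-quadratic $p$-Dirichlet energy on a closed manifold, the theorem holds for all smooth kernels if and only if the Fisher information is finite and $p>3/2$. Each result is proved for $L^q$ coefficients as well.

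## 1. Introduction

This paper asks when the solution of a geometrically regularized learning problem is a superposition of kernel functions weighted by the data distribution.

Belkin, Niyogi and Sindhwani (2006), hereafter BNS, added to regularization in a Reproducing Kernel Hilbert Space (RKHS) a penalty that depends on the marginal $P$. Their main theorem (Theorem 1, made precise as Theorem 7) gives the minimizer the form
$$f^*=\sum_{i=1}^l\alpha_iK(x_i,\cdot)+\int\alpha(z)K(z,\cdot)\,dP(z).$$
It assumes a penalty $\langle f,Df\rangle_{L^2(P)}$ with $D$ bounded from the RKHS to $L^2(P)$. BNS verify this for differential operators when the kernel and the manifold are smooth and the density is smooth and positive. Later work has characterized finite expansions (Dinuzzo and Schölkopf, 2012; Yu et al., 2013) and has treated derivative penalties by admitting derivatives of the kernel (Zhou, 2008; Cabannes et al., 2021). We know of no earlier necessary condition for the formula above. Section 4.3 discusses the literature in more detail.

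Our contributions are the following.

1. **The kernel.** Boundedness of $D$ is not needed. For nonnegative self-adjoint $D$ it suffices that $\sup_x\|DK(x,\cdot)\|_{L^2(P)}<\infty$, and the weak form of this condition is necessary for a stable representation. For Matérn kernels this halves the required smoothness, and the new threshold is sharp.

2. **The marginal.** For smooth universal kernels and differential penalties of any order, the theorem is equivalent to a test on finitely many polynomials. The test does not involve the kernel and applies to every compactly supported marginal.

3. **The penalty.** We extend the theorem to the $p$-Dirichlet energy and find exactly which marginals and exponents are allowed.

4. **A correction.** The proof in BNS also uses boundedness of the formal adjoint of $D$. We show that their statement fails without this tacit hypothesis.

### 1.1 The Significance of the Integral Form

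An orthogonality argument places $f^*$ in the closed span of the kernels centered on the support of $P$. That statement sees only the support. The integral form says more: apart from the labeled terms, $f^*$ is the expectation of $\alpha(z)K(z,\cdot)$ over an unlabeled example $z$. If $\alpha\in L^2(P)$, an average over $u$ unlabeled examples approximates this expectation in RKHS norm with root mean square error $O(u^{-1/2})$. We will see that the existence of such an $\alpha$ is a geometric property of $P$.

### 1.2 Outline of the Paper

Section 2 sets up the problem and states the theorems. Section 3 proves them. Section 4 gives examples and connections to earlier work, and Section 5 lists open questions.

## 2. The Framework and the Representer Theorems

### 2.1 Background

Let $X$ be a compact metric space and $P$ a Borel probability measure with support $M\subset X$. Let $K$ be a continuous positive semidefinite kernel on $X$ with RKHS $H$. Write $K_x=K(x,\cdot)$ and $\kappa^2=\max_xK(x,x)$. The norm of $L^q(P)$ is $\|\cdot\|_q$, and $\|g\|_\infty=\max_M|g|$.

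Given examples $(x_i,y_i)\in M\times\mathbb R$ and $\gamma_A,\gamma_I>0$, consider
$$\min_{f\in H}\ \frac1l\sum_{i=1}^lV(x_i,y_i,f(x_i))+\gamma_A\|f\|_K^2+\gamma_I\Omega(f).\tag{1}$$
The loss $V$ is finite, nonnegative and lower semicontinuous in its last argument. It need not be convex or differentiable. All our penalties $\Omega:H\to[0,\infty]$ are convex and lower semicontinuous, and their domain $F=\{\Omega<\infty\}$ is a dense linear subspace. A minimizer exists, because minimizing sequences are bounded and the objective is weakly lower semicontinuous. We put
$$t=\gamma_I/\gamma_A,\qquad E(f,g)=\tfrac12\,\tfrac{d}{ds}\Omega(f+sg)\big|_{s=0}\quad(f,g\in F).$$
For a quadratic penalty, $E$ is the associated symmetric bilinear form.

For $1\le q<\infty$ let $\mathcal A_q=\{\alpha P:\alpha\in L^q(P)\}$. Let $\mathcal A_0$ be the space of all finite signed measures on $M$. The letter $\mathcal A$ denotes any one of these spaces. Each contains $P$ and is closed under multiplication by bounded Borel functions. We say that *the Representer theorem holds in $\mathcal A$* if every minimizer of (1), for all examples, losses and parameters, has the form
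$$f^*=\sum_{i=1}^l\alpha_iK_{x_i}+\int_MK_z\,d\sigma(z),\qquad\sigma\in\mathcal A.\tag{2}$$
A *least squares solution* is the minimizer for the squared loss. The *one-point solution at $x$* is the least squares solution for the single example $(x,1)$.

### 2.2 Arbitrary Kernels

**Theorem 1** *Let $\Omega$ be a closed, densely defined, nonnegative quadratic form on $H$. Let $1<q<\infty$ and $1/q+1/r=1$. The following are equivalent.*

*(a) $K_x\in F$ for all $x\in M$, and there is a constant $C$ such that*
$$|E(K_x,g)|\le C\|g\|_r\qquad(x\in M,\ g\in F).$$

*(b) For each $t>0$ there is a constant $C_t$, independent of the examples and the loss, such that every minimizer has the form (2) with*
$$\sigma=\alpha P,\qquad\|\alpha\|_q\le C_t\sum_i|\alpha_i|,$$
*and with $\alpha_i=-\partial_3V(x_i,y_i,f^*(x_i))/(2\gamma_Al)$ whenever $V$ is differentiable in its last argument.*

*(c) For one pair $\gamma_A,\gamma_I$, the one-point solution at each $x\in M$ has the form (2) with $\alpha_1=(1-f^*(x))/\gamma_A$, $\sigma=\alpha P$, and $\|\alpha\|_q$ bounded independently of $x$.*

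**Remark 1:** Suppose $\Omega(f)=\langle f,Df\rangle_{L^2(P)}$, where $D$ and its formal adjoint $D^*$ are bounded from $H$ to $L^2(P)$. This is what the proof in BNS uses. Then $E(K_x,g)=\frac12\langle(D+D^*)K_x,g\rangle_{L^2(P)}$ and $\|K_x\|_K\le\kappa$, so (a) holds with $q=2$. Thus Theorem 1 contains their result, with the same coefficients $\alpha_i$.

**Remark 2:** Let $D\ge0$ be any self-adjoint operator on $L^2(P)$, and let $\Omega(f)=\|D^{1/2}f\|_2^2$, with value $\infty$ outside the domain of $D^{1/2}$. This form is closed on $H$. Suppose that $K_x\in\operatorname{dom}D$ for $x\in M$ and $\sup_{x\in M}\|DK_x\|_2<\infty$. Then $F$ is dense, since it contains these sections and all functions in $H$ that vanish on $M$, and (a) holds with $q=2$.

### 2.3 Arbitrary Marginals

Theorem 1 concerns representations with a uniform bound and the usual coefficients $\alpha_i$. The remaining results have neither side condition.

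In this subsection and the next, $X\subset\mathbb R^n$ is a closed ball with $M$ in its interior. If $K\in C^\infty(X\times X)$, then $H$ embeds continuously in every $C^k(X)$ (Zhou, 2008). We call $K$ *smooth universal* if, in addition, $H$ is dense in every $C^k(X)$. Gaussian kernels qualify, because their spaces contain a fixed Gaussian times every polynomial (Steinwart et al., 2006).

A penalty is *intrinsic* if $\Omega(f)=\Omega(g)$ whenever $f,g\in C^\infty(X)$ agree on $M$. BNS make the same assumption, for functions in $H$, in their Lemma 5. A *differential penalty of order $m\ge1$* is given by a symmetric nonnegative form
$$E(f,g)=\sum_{|\beta|,|\beta'|\le m}\int A_{\beta\beta'}\,\partial^\beta f\,\partial^{\beta'}g\,dP$$
on $C^\infty(X)$ with bounded Borel coefficients. This includes the gradient, Hessian and iterated Laplacian energies of a submanifold.

**Theorem 2** *Let $K$ be smooth universal and $\Omega$ an intrinsic differential penalty of order $m$. The following are equivalent.*

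*(a) For each polynomial $w$ of degree less than $2m$ there is $\sigma_w\in\mathcal A$ with $E(w,g)=\int g\,d\sigma_w$ for all $g\in C^\infty(X)$.*

*(b) The Representer theorem holds in $\mathcal A$.*

*(c) For one pair $\gamma_A,\gamma_I$ and $P$-almost every $x$, the one-point solution at $x$ has the form (2).*

To state the first-order case we need one more definition. Let $N$ be a smooth closed (compact, boundaryless) submanifold of dimension $d\ge1$ in the interior of $X$, with $M\subset N$. We say that $P$ has *finite $q$-Fisher information* if
$$P=\rho\,\mathrm{vol}_N,\qquad\rho\in W^{1,1}(N),\qquad\nabla_N\rho/\rho\in L^q(P).\tag{3}$$

**Corollary 3** *Let $K$ be smooth universal and $1\le q<\infty$. Let $\Pi(z)$ be a Borel field of orthogonal projections of $\mathbb R^n$ such that $\Omega(f)=\int|\Pi\nabla f|^2dP$ is intrinsic. The Representer theorem holds in $\mathcal A_q$ if and only if there is $h\in L^q(P;\mathbb R^n)$ with*
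$$\int\Pi\nabla g\,dP=-\int g\,h\,dP\qquad(g\in C^\infty(X)).\tag{4}$$
*In that case one may take*
$$\alpha=t\left(\operatorname{tr}(\Pi\nabla^2f^*)+\langle h,\nabla f^*\rangle\right).$$
*If $M\subset N$ and $\Pi$ is the tangent projection of $N$, the condition is equivalent to (3).*

The field $h$ is the generalized mean curvature of the pair $(P,\Pi)$ (Allard, 1972; Bouchitté et al., 1997).

### 2.4 Non-quadratic Penalties

With $M\subset N$ as above and $1<p<\infty$, let
$$\Omega_p(f)=\frac2p\int|\nabla_Nf|^p\,dP,\qquad\text{so that}\qquad E(f,g)=\int|\nabla_Nf|^{p-2}\langle\nabla_Nf,\nabla_Ng\rangle\,dP.$$
The integrand of $E$ is zero where $\nabla_Nf=0$. We assume that $\Omega_p$ is intrinsic. This is automatic if $M=N$ or if $P$ has a density on $N$.

**Theorem 4** *Let $1\le q<\infty$. The Representer theorem for $\Omega_p$ holds in $\mathcal A_q$ for every $C^\infty$ kernel if and only if (3) holds and $p>2-1/q$. More precisely:*

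1. *These two conditions are sufficient.*
2. *If the theorem holds in $\mathcal A_q$ for a single smooth universal kernel, then (3) holds.*
3. *If $p\le2-1/q$, then for every $P$ it fails in $\mathcal A_q$ for some smooth universal kernel.*

## 3. Theoretical Tools and Proofs

### 3.1 General Facts about Minimizers

For $w\in H$ let $Tw$ be the minimizer of $\|f-w\|_K^2+t\Omega(f)$. This is a proximal map, so it is 1-Lipschitz (Moreau, 1965). By convexity, $Tw$ is the unique element of $F$ satisfying
$$\langle Tw,g\rangle_K+tE(Tw,g)=\langle w,g\rangle_K\qquad(g\in F).\tag{5}$$

**Lemma 5** *Every minimizer of (1) equals $T(\sum_ic_iK_{x_i})$ for some real $c_i$. For differentiable $V$ one may take $c_i=-\partial_3V(x_i,y_i,f^*(x_i))/(2\gamma_Al)$. Conversely, every $f=T(\sum_ic_iK_{x_i})$ is a least squares solution with inputs $x_i$.*

**Proof** If $g\in F$ vanishes at all $x_i$, the loss is constant along $f^*+sg$. So the linear functional $g\mapsto\langle f^*,g\rangle_K+tE(f^*,g)$ vanishes on the common kernel of the evaluations at the $x_i$. It therefore equals $\sum_ic_ig(x_i)$ for some $c_i$, which is (5). For differentiable $V$, differentiating (1) gives the stated $c_i$. For the converse take $y_i=f(x_i)+\gamma_Alc_i$. By (5), all directional derivatives of the strictly convex least squares objective vanish at $f$. ■

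Pairing (2) with $g$ and using (5), we see that a minimizer satisfies (2) exactly when
$$tE(f^*,g)=\sum_i(c_i-\alpha_i)g(x_i)-\int g\,d\sigma\qquad(g\in F).\tag{6}$$

For a closed quadratic form there is a self-adjoint operator $B\ge0$ on $H$, with $\operatorname{dom}B\subset F$, such that $E(f,g)=\langle Bf,g\rangle_K$ for $f\in\operatorname{dom}B$ and $g\in F$ (Kato, 1966, Chapter VI). Then $T=(I+tB)^{-1}$ is self-adjoint, $0\le T\le I$, and its range is $\operatorname{dom}B$. By Lemma 5 the one-point solution at $x$ is
$$f^*=c_xTK_x,\qquad c_x=\frac{1-f^*(x)}{\gamma_A}=\frac1{\gamma_A+TK_x(x)}\in\Big[\frac1{\gamma_A+\kappa^2},\frac1{\gamma_A}\Big].\tag{7}$$

### 3.2 Proof of Theorem 1

We transfer invertibility from $H$ to $L^r(P)$. Comparing an operator in two norms in this way is an idea found in Lax (1954).

**Lemma 6** *Let $1<r<\infty$, let $W\subset H$ be a dense subspace, and let $A:W\to H$ be linear with $\|Ag\|_\infty\le C\|g\|_r$. If $(I+A)W$ is dense in $H$, there is $C'$ with $\|g\|_r\le C'\|g+Ag\|_r$ for all $g\in W$.*

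**Proof** Let $\mathcal Y$ be the closure of $H$ in $L^r(P)$. It is reflexive, and both $W$ and $(I+A)W$ are dense in it. The operator $A$ extends to a bounded map $\mathcal Y\to C(M)$ whose values lie in $\mathcal Y$.

If $g_k\to0$ weakly in $\mathcal Y$, then $Ag_k$ is uniformly bounded and tends to zero pointwise on $M$. By dominated convergence $\|Ag_k\|_r\to0$. Hence $A$ is compact on $\mathcal Y$, and $I+A$ has closed range. The range is dense, so $I+A$ is onto. By the Fredholm alternative it has a bounded inverse. ■

**Proof** *(Theorem 1)* For $t>0$ consider the statement that, for some $C_t$,
$$\|Tg-g\|_\infty\le C_t\|g\|_r\qquad(g\in H).\tag{8}$$

*(a) implies (8) for every $t$.* For $g\in\operatorname{dom}B$ and $x\in M$ we have $Bg(x)=E(g,K_x)$, so $\|Bg\|_\infty\le C\|g\|_r$. Apply Lemma 6 with $W=\operatorname{dom}B$ and $A=tB$, for which $(I+A)W=H$. It gives $\|Tg\|_r\le C'\|g\|_r$ on $H$. Therefore
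$$\|g-Tg\|_\infty=t\|BTg\|_\infty\le tCC'\|g\|_r.$$

*(8) for every $t$ implies (b).* Take $\alpha_i=c_i$ from Lemma 5. For $g\in H$,
$$\Big|\Big\langle f^*-\sum_i\alpha_iK_{x_i},g\Big\rangle_K\Big|=\Big|\sum_i\alpha_i(Tg-g)(x_i)\Big|\le C_t\|g\|_r\sum_i|\alpha_i|.$$
By the Hahn–Banach theorem, the inner product equals $\int\alpha g\,dP$ for some $\alpha$ with $\|\alpha\|_q\le C_t\sum_i|\alpha_i|$. This is (2).

*(b) implies (c).* This follows from $c_x\le1/\gamma_A$.

*(c) implies (8) for one $t$.* By (7), $c_x(Tg-g)(x)=\int\alpha g\,dP$ for all $g\in H$. Here $\|\alpha\|_q$ is bounded above and $c_x$ is bounded away from zero, uniformly in $x$.

*(8) for one $t$ implies (a).* Apply Lemma 6 with $W=H$ and $A=T-I$, for which $(I+A)W=\operatorname{dom}B$ is dense. It gives $\|g\|_r\le C'\|Tg\|_r$. Every $v\in\operatorname{dom}B$ is of the form $Tg$, so
$$t\|Bv\|_\infty=\|g-Tg\|_\infty\le C_tC'\|v\|_r.$$
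Thus $|\langle Bv,K_x\rangle_K|\le C''\|v\|_r\le C''\kappa\|v\|_K$ for $x\in M$. It follows that $K_x\in\operatorname{dom}B^*=\operatorname{dom}B$. The bound $|\langle v,BK_x\rangle_K|\le C''\|v\|_r$ extends by density to all $v\in H$, and this gives (a). ■

### 3.3 Proof of Theorem 2

Let $K$ be smooth universal, and let $\Omega$ be intrinsic and either a differential penalty or $\Omega_p$. Then $F=H$, and $E(f,\cdot)$ is continuous in some $C^k$ norm. Consequently (6), when it holds, extends to all $g\in C^\infty(X)$.

Call $f\in H$ *tame at $z\in M$* if there are a neighborhood $U$ of $z$ in $\mathbb R^n$ and a measure $\sigma\in\mathcal A$ such that $E(f,g)=\int g\,d\sigma$ for all $g\in C_c^\infty(U)$.

**Lemma 7** *Fix $\gamma_A,\gamma_I$ and a set $G_0\subset M$ of full measure. Suppose that all least squares solutions with inputs in $G_0$ have the form (2). Then, for every $z\in M$, the functions tame at $z$ are dense in $H$, and hence in every $C^k(X)$.*

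**Proof** Put $G=G_0$ if $P(\{z\})>0$, and $G=G_0\setminus\{z\}$ otherwise. This set has full measure, so it is dense in $M$. Let $W=\operatorname{span}\{K_x:x\in G\}$. Then $W^\perp$ consists of the functions in $H$ that vanish on $M$.

For $w\in W$, Lemma 5 and the hypothesis show that $Tw$ satisfies (6) with inputs $x_i\in G$. Choose $U$ to exclude all $x_i\ne z$. If some $x_i$ equals $z$, then $P(\{z\})>0$ and so $\delta_z\in\mathcal A$. Hence $Tw$ is tame at $z$.

Let $v\in W^\perp$. As $\Omega$ is intrinsic, $T(w+v)=Tw+v$ and $E(Tw+v,\cdot)=E(Tw,\cdot)$. So all of $T(W+W^\perp)$ is tame at $z$. The map $T$ is onto $H$, since for any prescribed value of $Tw$, equation (5) defines $w$ by the Riesz theorem. It is also continuous, and $W+W^\perp$ is dense. Thus $T(W+W^\perp)$ is dense. ■

**Proof** *(Theorem 2)* For smooth $f$ let $\mathcal Lf$ be the distribution $g\mapsto E(f,g)$. By the Leibniz rule,
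$$\mathcal Lf=\sum_{\beta,\beta'}(-1)^{|\beta'|}\partial^{\beta'}\big(\partial^\beta f\cdot A_{\beta\beta'}P\big)=\sum_{|\eta|\le2m}(\partial^\eta f)\,\Lambda_\eta.\tag{9}$$
The distributions $\Lambda_\eta$ are supported in $M$ and do not depend on $f$. For $|\eta|=2m$ no derivative falls on $A_{\beta\beta'}P$, so $\Lambda_\eta\in\mathcal A$.

*(a) implies (b).* For the monomial $w(y)=y^\eta$, the right side of (9) is $\eta!\,\Lambda_\eta$ plus polynomial multiples of the $\Lambda_{\eta'}$ with $|\eta'|<|\eta|$. Induction on $|\eta|$ shows that every $\Lambda_\eta$ lies in $\mathcal A$. So $\mathcal Lf^*\in\mathcal A$ for every minimizer, and (6) holds with $\alpha_i=c_i$ and $\sigma=-t\mathcal Lf^*$.

*(b) implies (c).* This is immediate.

*(c) implies (a).* By Lemma 5 and (7), a least squares solution is a linear combination of the one-point solutions at its inputs. Hence Lemma 7 applies.

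Fix $z\in M$. Approximate the monomials $(y-z)^\eta$, $|\eta|\le2m$, in $C^{2m}(X)$ by functions $f_j$ tame at $z$. For a close enough approximation, the square matrix $(\partial^\eta f_j)$ is invertible at $z$. Choose a neighborhood $U$ on which it has a smooth inverse and on which each $\mathcal Lf_j$ agrees with an element of $\mathcal A$. Solving the equations (9) for the $\Lambda_\eta$ shows that $\chi\Lambda_\eta\in\mathcal A$ for all $\chi\in C_c^\infty(U)$.

A finite partition of unity near $M$ now gives $\Lambda_\eta\in\mathcal A$, and (a) follows from (9). ■

### 3.4 Manifold Setting

If (3) holds, then $\nabla_N\rho=0$ almost everywhere on $\{\rho=0\}$. Integration by parts therefore gives, for smooth $g$ and every $C^1$ tangent field $Y$,
$$\int\langle Y,\nabla_Ng\rangle\,dP=-\int g\,\big(\operatorname{div}_NY+\langle\nabla_N\rho/\rho,Y\rangle\big)\,dP.\tag{10}$$
We need the following standard converse.

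**Lemma 8** *If $h\in L^q(P;\mathbb R^n)$ and $\int\operatorname{div}_NY\,dP=-\int\langle h,Y\rangle\,dP$ for all smooth tangent fields $Y$, then (3) holds.*

**Proof** Let $\chi$ be a smooth cutoff supported in a chart. By hypothesis, the first partial derivatives of $\chi P$ are finite measures. The mollifications of $\chi P$ are thus bounded in $W^{1,1}(\mathbb R^d)$. By the Sobolev inequality they are bounded in $L^{d/(d-1)}$, or in $L^\infty$ when $d=1$. Hence $P=\rho\,\mathrm{vol}_N$ with $\rho\in L^1$. The hypothesis now says that $\rho$ has weak gradient $\rho$ times the tangential part of $h$. ■

**Proof** *(Corollary 3)* Constants have $E(w,\cdot)=0$, and for the $i$th coordinate function $E(w,g)=\int(\Pi\nabla g)_i\,dP$. So (4) is condition (a) of Theorem 2. Apply the $i$th component of (4) to $g\,\partial_if$ and sum over $i$. This gives
$$E(f,g)=-\int g\,\big(\operatorname{tr}(\Pi\nabla^2f)+\langle h,\nabla f\rangle\big)\,dP,$$
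and the formula for $\alpha$ follows from (6).

On $N$, condition (3) implies (4), by (10) with $Y=\Pi e_i$. Conversely, $\operatorname{div}_NY=\sum_i(\Pi\nabla Y_i)_i$ for a tangent field with smoothly extended components $Y_i$. So (4) implies the hypothesis of Lemma 8. ■

For $p<2$ the field $|\nabla_Nf|^{p-2}\nabla_Nf$ need not be differentiable at critical points of $f$, and the critical set may be complicated. The next estimate deals with this. It is a weaker form of Theorem 2.2 of Ghisi and Gobbino (2013). We include a short proof by local polynomial approximation, in the manner of Yomdin (1983).

**Lemma 9** *Let $0<b<1-1/k$, with $k$ a positive integer. If $v\in C^k[0,1]$ and $|v^{(j)}|\le1$ for $0\le j\le k$, then*
$$\int_{\{v\ne0\}}|v|^{-b}|v'|\le C(b,k).$$

**Proof** Fix $0<\lambda\le1$. Divide $[0,1]$ into at most $2\lambda^{-1/k}$ intervals of length at most $\lambda^{1/k}$. On each interval $J$, a Taylor polynomial $R$ of degree less than $k$ satisfies $|v-R|\le\lambda$ and $|v'-R'|\le\lambda^{1-1/k}$. Since $R$ has at most $k-1$ monotone pieces,
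$$\int_{J\cap\{|v|\le\lambda\}}|v'|\le\lambda+\int_{J\cap\{|R|\le2\lambda\}}|R'|\le4k\lambda.$$
Hence $\int_{\{|v|\le\lambda\}}|v'|\le8k\lambda^{1-1/k}$. Summing over the sets $\{2^{-j-1}<|v|\le2^{-j}\}$ bounds the integral by $8k\sum_{j\ge0}2^{(j+1)b}2^{-j(1-1/k)}<\infty$. ■

**Proof** *(Theorem 4)* In this proof $\nabla$, $\nabla^2$ and $\operatorname{div}$ are taken on $N$.

*Part 1.* By (6), it suffices to show that $E(f,\cdot)$ is represented by an element of $\mathcal A_q$ for every smooth $f$. Put $Y=|\nabla f|^{p-2}\nabla f$. For $p\ge2$ this field is $C^1$, and (10) gives the claim.

Let $p<2$, and put $b=q(2-p)$, so that $0<b<1$. Define $\Phi=|\nabla f|^{p-2}|\nabla^2f|$ where $\nabla f\ne0$, and $\Phi=0$ elsewhere. We show that $\Phi\in L^q(P)$.

Cover $N$ by finitely many coordinate cubes $Q=(0,1)^d$, each with closure inside a chart. In coordinates $u$ we have $|\partial_jf|\le C|\nabla f|$ and $|\nabla^2f|\le C|\nabla f|+C\sum_{i,j}|\partial_i\partial_jf|$. Also $\partial_i\partial_jf$ is bounded, and it vanishes almost everywhere on $\{\partial_jf=0\}$. Therefore, almost everywhere,
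$$\Phi^q\le C+C\sum_{i,j}\Psi_{ij},\qquad\Psi_{ij}=\mathbf 1_{\{\partial_jf\ne0\}}\,|\partial_jf|^{-b}\,|\partial_i\partial_jf|.$$
Choose $k$ with $b<1-1/k$ and apply Lemma 9 to a fixed multiple of $\partial_jf$. It bounds $\int_0^1\Psi_{ij}\,du_i$ uniformly over all lines parallel to the $i$th axis. On almost every such line, $\operatorname{ess\,sup}\rho\le\int_0^1(\rho+|\partial_i\rho|)\,du_i$. By Fubini's theorem,
$$\int_Q\Psi_{ij}\,\rho\,du\le C\int_Q(\rho+|\partial_i\rho|)\,du<\infty.$$
This proves $\Phi\in L^q(P)$.

Now apply (10) to $Y_\varepsilon=(|\nabla f|^2+\varepsilon)^{(p-2)/2}\nabla f$. These fields converge boundedly to $Y$ as $\varepsilon\to0$. Where $\nabla f\ne0$, their divergences converge and are bounded by $C\Phi$. Almost everywhere on $\{\nabla f=0\}$ we have $\nabla^2f=0$, so the divergences vanish there. By dominated convergence, (10) holds for $Y$ with $\operatorname{div}Y$ replaced by a function in $L^q(P)$, as required.

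*Part 2.* Fix $z\in M$. By Lemma 7 there are $f_1,\dots,f_d$, tame at $z$, whose gradients at $z$ form a basis of the tangent space. Near $z$ the fields $Y_j=|\nabla f_j|^{p-2}\nabla f_j$ form a smooth frame. Let $Y^j$ be the dual frame. Choose a neighborhood $U$ so small that these fields are smooth on a neighborhood in $N$ of $N\cap\overline U$, and that
$$E(f_j,g)=\int g\beta_j\,dP\qquad(g\in C_c^\infty(U))$$
with $\beta_j\in L^q(P)$.

A smooth tangent field $Y$ compactly supported in $N\cap U$ equals $\sum_jg_jY_j$, where $g_j=\langle Y,Y^j\rangle$. Each $g_j$ extends to an element of $C_c^\infty(U)$. Hence
$$\int\operatorname{div}Y\,dP=\sum_j\Big(E(f_j,g_j)+\int g_j\operatorname{div}Y_j\,dP\Big)=\int\Big\langle Y,\sum_j(\beta_j+\operatorname{div}Y_j)Y^j\Big\rangle dP.$$
A finite partition of unity near $M$ gives the hypothesis of Lemma 8.

*Part 3.* If (3) fails, the Gaussian kernel serves, by Part 2. So assume (3). We construct a kernel for which a prescribed function is a minimizer.

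Choose a coordinate cube $Q$ as above with $P(Q)>0$. The density $\mu$ of the coordinate $u_1$ under $P|_Q$ belongs to $W^{1,1}(0,1)$, so it is continuous. Pick $s\in(0,1)$ with $\mu(s)>0$, a point $x\in M\cap Q$, and $f\in C^\infty(X)$ with
$$f=1+\tfrac12(u_1-s)^2\quad\text{on }Q.$$
Take $\gamma_A=\gamma_I=1$. Define $\ell(g)=c\,g(x)-E(f,g)$ on $C^1(X)$, with $c$ chosen so that $\ell(f)=1$.

Let $K_0$ be a Gaussian kernel with space $H_0$, and let $v\in H_0$ represent $\ell$ on $H_0$. Since $H_0$ is dense in $C^1(X)$, we have $v\ne0$. Let $H$ be the orthogonal sum of $H_0\cap\ker\ell$ and the line $\mathbb Rf$, with $f$ of norm one. Its kernel is the smooth function
$$K(y,y')=K_0(y,y')-\frac{v(y)v(y')}{\|v\|_{K_0}^2}+f(y)f(y').$$
This kernel is smooth universal. Indeed, given $g\in C^k(X)$ with $k\ge1$, choose $g_j\in H_0$ converging to $g-\ell(g)f$. Then $\ell(g_j)\to0$, and the functions $g_j-\ell(g_j)v/\ell(v)+\ell(g)f\in H$ converge to $g$.

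By construction $\langle f,g\rangle_K=\ell(g)$ on $H$. So $f=T(cK_x)$ by (5), and $f$ is a least squares solution by Lemma 5.

Suppose that $f$ has the form (2) with $\sigma=\alpha P$ and $\alpha\in L^q(P)$. The field $Y=|\nabla f|^{p-2}\nabla f$ is smooth on $Q'=Q\setminus(\{u_1=s\}\cup\{x\})$. Compare (6) and (10) for test functions whose restrictions to $N$ are compactly supported in $Q'$. This gives $\alpha=\operatorname{div}Y+\langle\nabla\rho/\rho,Y\rangle$, $P$-almost everywhere on $Q'$. Hence $\operatorname{div}Y\in L^q(P|_{Q'})$. But on $Q'$,
$$\operatorname{div}Y=(p-1)\,|u_1-s|^{p-2}\,|\nabla u_1|^p+O(1),$$
and $\int_0^1|\tau-s|^{-q(2-p)}\mu(\tau)\,d\tau=\infty$ because $q(2-p)\ge1$ and $\mu(s)>0$. This is a contradiction. ■

## 4. Examples

### 4.1 Matérn Kernels

Let $M\subset\mathbb R^n$ be a smooth closed submanifold of dimension $d\ge1$, and let $P$ have a smooth positive density $\rho$. Put $\Delta_P=-\rho^{-1}\operatorname{div}_M(\rho\nabla_M\,\cdot)$ and $D=\Delta_P^m$ for an integer $m\ge1$, and define $\Omega$ as in Remark 2.

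Let $K$ be the Matérn kernel of smoothness $\nu>0$. Its RKHS restricts to the Sobolev space $W^{\nu+d/2,2}(M)$ (Fuselier and Wright, 2012). So the boundedness hypothesis of BNS holds exactly when $\nu\ge2m-d/2$. The next result halves this threshold.

**Proposition 10** *The conditions of Theorem 1 hold with $q=2$ if and only if $\nu>m-d/4$. If $m-d/2<\nu\le m-d/4$, no one-point solution has the form (2) with $\sigma\in\mathcal A_2$, for any value of $\alpha_1$.*

**Proof** By the Morse lemma with parameters, $M$ has coordinates $u$ near each $x$ in which $|y-x|=|u|$. By compactness, these charts have uniform size and uniformly bounded derivatives. In them, $K_x$ is a multiple of a dilate of the Bessel kernel on $\mathbb R^d$ with Fourier transform $(1+|\xi|^2)^{-\nu-d/2}$. That kernel is smooth away from the origin, with rapidly decreasing derivatives. So $K_x\in W^{2m,2}(M)$ if and only if $4\nu+2d-4m>d$, that is, $\nu>m-d/4$. In that case the norms are bounded uniformly in $x$, and Remark 2 gives sufficiency.

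Conversely, $F$ contains an extension of every smooth function on $M$. So (a) implies $DK_x\in L^2(P)$ in the sense of distributions, and elliptic regularity gives $K_x\in W^{2m,2}(M)$.

Now let $2m<2\nu+d$. The distributional derivatives of the Bessel kernel up to order $2m$ are then functions bounded near the origin by $C|u|^{-b}$, for some $0<b<d$. Thus $k_x=DK_x$ is a function with $|k_x(y)|\le C|x-y|^{-b}$.

Suppose $TK_x=aK_x+\int\alpha(z)K_z\,dP(z)$ with $\alpha\in L^2(P)$. By Schur's test, $\beta=\int\alpha(z)k_z\,dP(z)$ lies in $L^2(P)$. Testing (5) with smooth functions gives
$$(1-a)\delta_x=(\alpha+t\beta+ta\,k_x)P.$$
Since $P$ has no atoms, $a=1$. Then $k_x\in L^2(P)$, which forces $\nu>m-d/4$. ■

For example, with $\nu=3/2$ and $m=2$, the earlier hypothesis requires $d\ge5$, while the theorem holds for all $d\ge3$ and fails for $d=2$.

### 4.2 Boundaries, Corners and Crossings

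In these examples $K$ is any smooth universal kernel. The first three use the tangential gradient penalty.

**Boundaries.** Let $M$ be a smooth compact manifold with boundary, with a density $\rho$ that is smooth up to the boundary. Integration by parts adds to the right side of (4) the integral over $\partial M$ of $g\rho$ times the outer conormal. So the Representer theorem holds in $\mathcal A_0$, and it holds in $\mathcal A_1$ exactly when $\rho$ vanishes on $\partial M$. In particular, it fails in $\mathcal A_1$ for the Gaussian kernel and the uniform distribution on a disk.

**Corners.** Let $P$ be normalized arc length on finitely many smooth arcs that meet only at endpoints. Integration by parts produces an atom at each vertex, proportional to the sum of the outgoing unit tangents. So the theorem holds in $\mathcal A_q$ exactly when all these sums vanish. It fails for a polygon. It holds for three arcs that meet at $120^\circ$ at both ends.

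**Crossings.** Let $P$ be a finite mixture of mutually singular measures, each satisfying (3) on its own closed manifold, and let $\Pi$ be the tangent projection of the corresponding component. Adding the identities (4) shows that the theorem holds in $\mathcal A_q$. The manifolds may intersect and may have different dimensions.

**Boundedness of $D$ alone does not suffice.** Let $P$ be uniform on $[0,1]$ and $Df(z)=f(z)+2zf'(z)$. This operator is bounded from $H$ to $L^2(P)$, and
$$\langle f,Df\rangle_{L^2(P)}=\int_0^1(zf^2)'\,dz=f(1)^2.$$
This is an intrinsic differential penalty with $E(1,g)=g(1)$. Since $\delta_1\notin\mathcal A_1$, Theorem 2 shows that the representation fails, even with merely integrable $\alpha$. So Theorem 7 of BNS needs a further hypothesis, such as the one on $D^*$ in Remark 1. That hypothesis does hold for smooth differential operators on their closed manifolds.

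### 4.3 Related Work and Connections to Other Representer Theorems

**Characterizations of finite expansions** (Argyriou et al., 2009; Dinuzzo and Schölkopf, 2012; Yu et al., 2013): These papers determine which regularizers give solutions in the span of the data representers. The marginal plays no role in their conditions, whereas (2) depends on it.

**Integral expansions** (De Vito et al., 2004): For convex integral functionals of the *values* of $f$, the minimizer is a kernel integral with an $L^q$ coefficient. The argument uses continuity of the functional on a Lebesgue space, which derivative penalties lack.

**Derivative penalties** (Zhou, 2008; Rosasco et al., 2013; Cabannes et al., 2021): Here the solution is expanded in kernel sections together with their derivatives. Theorems 2 and 4 determine when, for a known marginal, the derivatives can be eliminated.

**Deformed kernels** (Sindhwani et al., 2005): For a quadratic penalty, $TK_x(y)$ is the reproducing kernel of the squared norm $\|f\|_K^2+t\Omega(f)$. That paper computes this kernel for point cloud penalties. Estimate (8) compares it with $K$ in the continuous case.

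**Singular data** (Belkin et al., 2012): Graph Laplacians are known to behave differently near boundaries, edges and intersections. Section 4.2 shows that boundaries and corners can obstruct the Representer theorem, while crossings of closed manifolds do not.

## 5. Conclusions and Further Directions

We have given exact conditions for the integral Representer theorem in terms of the kernel, the marginal and the exponent of the penalty. For the Gaussian kernel and the gradient penalty on a closed manifold, a square integrable coefficient exists for all labeled data precisely when the marginal has finite Fisher information. Several questions remain.

**1. Rough kernels without side conditions:** Theorem 1 fixes the coefficients $\alpha_i$ and asks for a uniform bound. It does not classify representations of other kinds, such as those for $\Omega(f)=\|f\|_K^2$.

**2. Particular kernels below the critical exponent:** The kernel in Part 3 of Theorem 4 depends on the marginal. We have not determined for which marginals the Gaussian kernel fails when $p\le2-1/q$.

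**3. Empirical coefficients:** It would be useful to know when the rescaled coefficients of the graph-based algorithms converge to the function $\alpha$ of Corollary 3.

## References

W. K. Allard. On the first variation of a varifold. *Annals of Mathematics*, 95, 1972.

A. Argyriou, C. A. Micchelli, and M. Pontil. When is there a representer theorem? Vector versus matrix regularizers. *JMLR*, 10, 2009.

M. Belkin, P. Niyogi, and V. Sindhwani. Manifold regularization: A geometric framework for learning from labeled and unlabeled examples. *JMLR*, 7, 2006.

M. Belkin, Q. Que, Y. Wang, and X. Zhou. Toward understanding complex spaces: Graph Laplacians on manifolds with singularities and boundaries. *COLT*, 2012.

G. Bouchitté, G. Buttazzo, and I. Fragalà. Mean curvature of a measure and related variational problems. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.*, 25, 1997.

V. Cabannes, L. Pillaud-Vivien, F. Bach, and A. Rudi. Overcoming the curse of dimensionality with Laplacian regularization in semi-supervised learning. *NeurIPS*, 2021.

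E. De Vito, L. Rosasco, A. Caponnetto, M. Piana, and A. Verri. Some properties of regularized kernel methods. *JMLR*, 5, 2004.

F. Dinuzzo and B. Schölkopf. The representer theorem for Hilbert spaces: A necessary and sufficient condition. *NIPS*, 2012.

E. Fuselier and G. B. Wright. Scattered data interpolation on embedded submanifolds with restricted positive definite kernels: Sobolev error estimates. *SIAM J. Numer. Anal.*, 50, 2012.

M. Ghisi and M. Gobbino. Higher order Glaeser inequalities and optimal regularity of roots of real functions. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.*, 12, 2013. arXiv:1107.2694.

T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

P. D. Lax. Symmetrizable linear transformations. *Comm. Pure Appl. Math.*, 7, 1954.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93, 1965.

L. Rosasco, S. Villa, S. Mosci, M. Santoro, and A. Verri. Nonparametric sparsity and regularization. *JMLR*, 14, 2013.

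V. Sindhwani, P. Niyogi, and M. Belkin. Beyond the point cloud: From transductive to semi-supervised learning. *ICML*, 2005.

I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory*, 52, 2006.

Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 264, 1983.

Y. Yu, H. Cheng, D. Schuurmans, and C. Szepesvári. Characterizing the representer theorem. *ICML*, 2013.

D.-X. Zhou. Derivative reproducing properties for kernel methods in learning theory. *J. Comput. Appl. Math.*, 220, 2008.
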